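\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Fluctuation of density of states near zero energy\\
for 1d Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the eigenvalues of the 1d Schr\"odinger operator with mean-zero
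potential $a(t)F(X_t)$, where $a(t)\sim t^{-\alpha}$ and $X$ is a Brownian
motion on a torus, as the length tends to infinity and the energy to zero.
The critical exponent is then $\frac32$ instead of $\frac12$.
For $0<\alpha\le\frac32$ we find the asymptotic variance and prove a central
limit theorem, whatever the relative speed of the two limits.
For $\frac13<\alpha\le\frac12$ we determine exactly how close to zero energy
Nakano's fluctuation formula remains true.
For $\frac12<\alpha<\frac32$ his bounded second term diverges at zero energy,
and almost surely obeys Levinson's theorem with the extra factor
$1/(2\sin\frac{\pi}{4\alpha})$.
\end{abstract}

\section{Introduction}

At positive energies, the behavior of a 1d Schr\"odinger operator with random
decaying potential depends on whether the potential is square integrable.
The operator studied here is
\[
H:=-\frac{d^2}{dt^2}+V(t)\ \text{ on }L^2(0,\infty),\qquad V(t):=a(t)F(X_t),
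\]
with Dirichlet condition at $0$. Throughout, $a\in C^1[0,\infty)$ is
non-increasing and $a(t)=t^{-\alpha}(1+o(1))$ with $\alpha>0$. The process $X$
is a stationary Brownian motion on a flat torus $M$, with generator
$L=\frac12\Delta$. The function $F\in C^\infty(M)$ is real and non-constant, and
its average $\langle F\rangle$ vanishes. We put
\[
g_\kappa:=(L+2i\kappa)^{-1}F,\quad g:=L^{-1}F,\quad
\sigma^2:=\langle|\nabla g|^2\rangle,\quad I_n:=\int_0^na(s)^2ds .
\]
Both the spectral type \cite{KU} and the level statistics \cite{KN1,KN2} change
at $\alpha=\frac12$.

Let $H_n$ be the Dirichlet restriction of $H$ to $[0,n]$. Let $\nu_n(E)$ be the
number of its eigenvalues below $E$, and $N_n(\kappa_1,\kappa_2)$ the number in
$(\kappa_1^2,\kappa_2^2)$. For fixed $0<\kappa_1<\kappa_2$, Nakano \cite{N}
showed that $N_n-\frac n\pi(\kappa_2-\kappa_1)$ is bounded if $\alpha>\frac12$,
and has Gaussian fluctuation if $\alpha\le\frac12$.
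For $\frac14<\alpha\le\frac12$ his formula reads
\begin{equation}\label{nakano}
\frac{N_n(\kappa_1,\kappa_2)-m_n}{s_n}\stackrel{d}{\to}G,
\end{equation}
where $G$ is a standard Gaussian and
\begin{align*}
m_n&:=\frac n\pi(\kappa_2-\kappa_1)+\bigl(b(\kappa_2)-b(\kappa_1)\bigr)I_n,
\qquad b(\kappa):=\frac{\im\langle Fg_\kappa\rangle}{4\pi\kappa^2},\\
s_n^2&:=\Bigl\{\sum_{j=1,2}
\frac{\langle|\nabla g_{\kappa_j}|^2\rangle}{8\pi^2\kappa_j^2}
+\frac{\sigma^2}{4\pi^2}\Bigl(\frac1{\kappa_1}-\frac1{\kappa_2}\Bigr)^2\Bigr\}I_n .
\end{align*}
For $\alpha\le\frac14$ further terms are added to $m_n$.

Later work on global fluctuation \cite{BGW,MMMN} treats fixed polynomial or
analytic test functions in the discrete model. Kotani and Nakano point out that
their method does not reach zero energy \cite[Remark 1.4]{KN2}. The closest
result at the edge is due to Han \cite{Han}, who found the limit of the extreme
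eigenvalues of the discrete model with coupling constant $n^{-3/2}$. Upper
bounds on sums of negative eigenvalues for random potentials are given in
\cite{SV}.

We ask how far the results of \cite{N} survive when $\kappa_1\to0$, and what
replaces them. The answer is expressed by
\[
k(t):=(\sigma a(t))^{2/3},\qquad t_\kappa:=\sigma^{1/\alpha}\kappa^{-3/(2\alpha)} .
\]
On the length scale $1/k(t)$ the potential near $t$ looks like white noise; this
is the band edge scaling of Derrida and Gardner \cite{DG}. The point $t_\kappa$
is where $k\approx\kappa$. The white noise operator enters through
\begin{gather*}
\psi_\epsilon(z):=2\int_0^\infty
\exp\Bigl\{-2\epsilon u-2u\Bigl(z+\frac u2\Bigr)^2-\frac{u^3}6\Bigr\}du,\\
\cN(\epsilon):=\Bigl(\int_\R\psi_\epsilon(z)dz\Bigr)^{-1},\qquad
\cV(\epsilon):=\cN(\epsilon)^3\int_\R\psi_\epsilon(z)^2\psi_\epsilon(-z)dz .
\end{gather*}
Here $\cN$ is its integrated density of states \cite{FL,Hal,FN}, and $\cV$ is
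its number variance per unit length.

We say that a sequence of random variables $Y$ has
\emph{Gaussian asymptotics} $(A,B)$ if $B\to\infty$ and
\[
\E Y=A+o(B),\qquad \Var Y=B(1+o(1)),\qquad
\frac{Y-\E Y}{\sqrt B}\stackrel d\to G .
\]
Note that the last limit is centered at $\E Y$, not at $A$. There are again
three cases, but they are now separated by $\alpha=\frac32$. We write
$E_+:=\max(E,0)$.

\medskip\noindent
(1) {\bf Super-critical decay ($\alpha>\frac32$):}

\begin{theorem}\label{super}
If $\alpha>\frac32$, then almost surely
\[
\sup_{n>0}\ \sup_{E\in\R}\ \Bigl|\nu_n(E)-\frac n\pi\sqrt{E_+}\Bigr|<\infty .
\]
\end{theorem}

\noindent
(2) {\bf Critical decay ($\alpha=\frac32$):}

\begin{theorem}\label{crit}
Let $\alpha=\frac32$, and let $n\to\infty$ and $E\to0$ in any manner. Put
$\ell:=\log\min(n,|E|^{-1/2})$ and $\epsilon_*:=-\frac14\sigma^{-4/3}$.
Then $\nu_n(E)$ has Gaussian asymptotics $(A,B)$ with
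\[
A=\frac n\pi\sqrt{E_+}+\sigma^{2/3}\cN(\epsilon_*)\,\ell,\qquad
B=\sigma^{2/3}\cV(\epsilon_*)\,\ell .
\]
\end{theorem}

\noindent
(3) {\bf Sub-critical decay ($\alpha<\frac32$):}

\begin{theorem}\label{sub}
Let $0<\alpha<\frac32$, and let $n\to\infty$ and $E\to0$ in any manner.
Then $\nu_n(E)$ has Gaussian asymptotics $(A,B)$ with
\[
A=\int_0^nk(t)\,\cN\Bigl(\frac E{k(t)^2}\Bigr)dt,\qquad
B=\int_0^nk(t)\,\cV\Bigl(\frac E{k(t)^2}\Bigr)dt .
\]
\end{theorem}

\begin{remark}
The energy may have either sign or be zero. At $E=0$, Theorem \ref{sub} gives
\[
\Var\nu_n(0)\sim\frac{3\sigma^{2/3}\cV(0)}{3-2\alpha}\,n^{1-2\alpha/3},
\]
and the same for the mean with $\cN(0)$ in place of $\cV(0)$. Thus no bound on
the second term which is uniform in the energy can be better than
$n^{1-2\alpha/3}$, even for $\frac12<\alpha<\frac32$, where the second term is
bounded at each positive energy.
\end{remark}

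\noindent
{\bf Range of validity of \eqref{nakano}:}
For $\frac14<\alpha<\frac32$ let
\[
c_+:=\int_0^\infty\Bigl\{y^{-2\alpha/3}\cN(y^{4\alpha/3})-\frac1\pi\Bigr\}dy .
\]
This constant is finite and positive by Lemma \ref{white} below.

\begin{theorem}\label{range}
Fix $\kappa_2>0$, and let $0<\kappa_1=\kappa_1(n)\to0$ as $n\to\infty$.

{\rm(i)} If $\alpha\le\frac32$, then $N_n(\kappa_1,\kappa_2)$ has Gaussian
asymptotics $(n\kappa_2/\pi-A,B)$, where $A,B$ are those of Theorem \ref{crit}
or \ref{sub} at $E=\kappa_1^2$.

{\rm(ii)} If $\alpha<\frac12$, then $\Var N_n/s_n^2$ tends to $1$ when
$\kappa_1n^{2\alpha/3}\to\infty$, and to $0$ when $\kappa_1n^{2\alpha/3}\to0$.

{\rm(iii)} Let $\frac13<\alpha\le\frac12$ and
$\kappa_n^*:=I_n^{-\alpha/(3-4\alpha)}$. Then \eqref{nakano} holds if and only
if $\kappa_1/\kappa_n^*\to\infty$. If $\kappa_1/\kappa^*_n\to x\in(0,\infty)$,
then
\[
\frac{N_n(\kappa_1,\kappa_2)-m_n}{s_n}\stackrel d\to
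G-\pi\sqrt{8/3}\;c_+\,\sigma^{1/\alpha-1}x^{2-3/(2\alpha)} .
\]
\end{theorem}

\begin{remark}
For $\alpha=\frac12$ the condition in (iii) is $\kappa_1\sqrt{\log n}\to\infty$.
The obstruction is a term $c_+\kappa_1t_{\kappa_1}$ in the mean. It is
proportional to the power $1/\alpha$ of the coupling constant, and is absent
from the expansion in \cite{N}. For $\alpha\le\frac13$ we determine the range of
validity of the variance only, not that of the centering.
\end{remark}

\noindent
{\bf Levinson's theorem:}
Let $\theta_t(\kappa)=\kappa t+\tth_t(\kappa)$ be the Pr\"ufer angle of
Section 2. For $\alpha>\frac12$, almost surely
$\tth_\infty(\kappa):=\lim_{t\to\infty}\tth_t(\kappa)$ exists for all $\kappa>0$
\cite{KU}. This is the scattering phase shift, and it determines the bounded
second term in \cite[Theorem 1.1]{N}. For $E<0$ let $\nu_\infty(E)$ be the
number of eigenvalues of $H$ below $E$. For short range potentials without a
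zero resonance, Levinson's theorem says that $\tth_\infty(0+)$ is $\pi$ times
the number of negative eigenvalues. Here both quantities diverge, and the
constant is different.

\begin{theorem}\label{lev}
Let $\frac12<\alpha<\frac32$. Almost surely, as $\kappa\downarrow0$,
\[
\tth_\infty(\kappa)\sim\pi c_+\sigma^{1/\alpha}\kappa^{1-3/(2\alpha)},\qquad
\frac{\tth_\infty(\kappa)}{\pi\,\nu_\infty(-\kappa^2)}\to
\frac1{2\sin\frac{\pi}{4\alpha}} .
\]
\end{theorem}

\begin{remark}
The last limit depends on neither $F$ nor $M$. It increases from $\frac12$ to
the classical value $1$ as $\alpha$ goes from one critical exponent to the other.
\end{remark}

The expansion in \cite{N} is in effect in powers of $a\kappa^{-3/2}$, so we can
use it only for $t\gg t_\kappa$. We therefore cut $[0,n]$ into blocks, as in
Bernstein's method, each carrying a large but fixed variance. The number $K$ of
cuts is then proportional to the total variance, and the usual bracketing error
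$O(K)$ is far too large. The key point is that this error has \emph{variance}
$O(K)$. On each block, either the white noise approximation or the expansion
applies.

Section 2 collects these tools. Theorems \ref{super}, \ref{crit} and \ref{sub}
are proved in Sections 3, 4 and 5, and Theorems \ref{range} and \ref{lev} in
Sections 6 and 7.

\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbf P)$ and $\sd$ for the
standard deviation. The letter $J$ stands for an interval
$[r,t]\subset[0,\infty)$. Constants $C,c$ and those in $O(\cdot)$ are
non-random. We often use
\begin{equation}\label{scale}
k(t_\kappa y)\le C\kappa y^{-2\alpha/3},\qquad
\lim_{\kappa\to0}k(t_\kappa y)/\kappa=y^{-2\alpha/3}\qquad(y>0).
\end{equation}

\subsection{Pr\"ufer coordinates}

Let $\nu_J(E)$ be the number of Dirichlet eigenvalues below $E$ on $J$. It equals
the number of zeros in $(r,t)$ of a nontrivial solution of $-u''+Vu=Eu$ with
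$u(r)=0$. By Sturm's separation theorem,
\begin{equation}\label{cut}
0\le\nu_{[r,t]}(E)-\nu_{[r,s]}(E)-\nu_{[s,t]}(E)\le1\qquad(r<s<t).
\end{equation}
For $E=\kappa^2$ and $r=0$, write $(u,u'/\kappa)$ as a multiple of
$(\sin\theta,\cos\theta)$. Then
\begin{equation}\label{theta}
\theta'=\kappa-\kappa^{-1}V\sin^2\theta,\qquad\theta_0=0 .
\end{equation}
Put $\tth_J:=\tth_t-\tth_r$. The flow of \eqref{theta} preserves order and
commutes with the shift by $\pi$, so for every $J$
\begin{equation}\label{count}
\bigl|\nu_J(\kappa^2)-\pi^{-1}\bigl(\kappa|J|+\tth_J(\kappa)\bigr)\bigr|\le2 .
\end{equation}
A second coordinate works for all real $E$. Let $W$ be any primitive of $V$, let
$\rho>0$, and write $(u,(u'-Wu)/\rho)$ as a multiple of $(\sin\phi,\cos\phi)$
with $\phi_r=0$. Then
\begin{equation}\label{phi}
\phi'=\rho\cos^2\phi+W\sin2\phi+\frac{E+W^2}\rho\sin^2\phi,\qquad
\Bigl|\nu_J(E)-\frac{\phi_t}\pi\Bigr|\le1 .
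\end{equation}
This equation makes sense for any continuous $W$, and we use it to define the
zeros of $u$ when $V=W'$ is a distribution. The value $\phi_t$ is a continuous
function of $(W,E,t)$, with the uniform norm on $W$.

\subsection{Basic estimates on integrals}

We redo the integration by parts of \cite{KU} and \cite[Lemma 2.1]{N}, keeping
track of $\kappa$. Let $h\in C^\infty(M)$ with $\langle h\rangle=0$, let
$m\in\mathbf Z$, and let $h_m:=(L+2im\kappa)^{-1}h$. By Fourier series, $h_m$
and all its derivatives are bounded uniformly in $\kappa$, in terms of
derivatives of $h$. It\^o's formula for $a^je^{2im\theta}h_m(X)$, \eqref{theta}
and the monotonicity of $a$ give
\begin{align}
\int_Ja^je^{2im\theta}h(X)ds
={}&\frac{2im}\kappa\int_Ja^{j+1}e^{2im\theta}\sin^2\theta\,(Fh_m)(X)ds\notag\\
&-\int_Ja^je^{2im\theta}\nabla h_m(X)\cdot dX+O(a(r)^j).\label{ito}
\end{align}
The case $m=0$ and the Burkholder--Davis--Gundy inequality yield
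\begin{equation}\label{W}
\Bigl\|\sup_{s\in J}\Bigl|\int_r^sV\Bigr|\Bigr\|_p
\le C_p\Bigl\{a(r)+\Bigl(\int_Ja^2\Bigr)^{1/2}\Bigr\}.
\end{equation}
The same formula with $a\equiv1$, the ergodic theorem and the martingale central
limit theorem show that
\begin{equation}\label{fclt}
Z_\lambda(s):=\frac1{\sigma\sqrt\lambda}\int_r^{r+\lambda s}F(X_x)dx
\ \stackrel d\to\ \beta_s\qquad(\lambda\to\infty)
\end{equation}
as processes on compact intervals, with bounded moments of the supremum. Here
$\beta$ is a standard Brownian motion, and the law of $Z_\lambda$ does not
depend on $r$.

\begin{proposition}\label{phase}
Fix $\Gamma\ge1$, and suppose that $\kappa\le\Gamma$ and $k(r)\le\Gamma\kappa$.
Put
\[
v_J:=\int_J\frac{a^2}{\kappa^2},\qquad
e_J:=\int_J\Bigl(\frac{a^3}{\kappa^3}+\frac{a^4}{\kappa^5}\Bigr).
\]
{\rm(a)} $\tth_J$ is the sum of a continuous martingale with bracket at most
$Cv_J$ and a term $O(v_J+a(r)/\kappa)$. In particular
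$\|\tth_J\|_4\le C(1+v_J)$.\\
{\rm(b)} $\E\tth_J=\pi b(\kappa)\int_Ja^2+O(1+e_J)$, and $|b(\kappa)|\le C/\kappa$.\\
{\rm(c)} If $\kappa\to0$, $k(r)/\kappa\to0$ and $v_J$ stays bounded, then
$\E\tth_J\to0$ and $\Var\tth_J-\frac38\sigma^2v_J\to0$.
\end{proposition}

\begin{proof}
We have $\tth_J=\frac1{2\kappa}\re\int_Ja(e^{2i\theta}-1)F(X)ds$. By \eqref{ito},
\begin{equation}\label{dec}
\tth_J=\frac1\kappa\int_Ja\,U(X,\theta)\cdot dX
+\frac1{\kappa^2}\int_Ja^2Q(X,\theta)ds+O\Bigl(\frac{a(r)}\kappa\Bigr),
\end{equation}
where
\[
U:=\tfrac12\bigl(\nabla g-\re(e^{2i\theta}\nabla g_\kappa)\bigr),\qquad
Q:=\re(ie^{2i\theta}Fg_\kappa)\sin^2\theta .
\]
The number $\delta:=a(r)\kappa^{-3/2}=\sigma^{-1}(k(r)/\kappa)^{3/2}$ is bounded,
and $a(r)/\kappa\le C\delta$. This proves (a).

Denote the average over $(x,\theta)$ by a bar. Since $g_\kappa=g+O(\kappa)$ in
$C^1(M)$ and $g$ is real,
\begin{gather*}
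\overline Q=\tfrac14\im\langle Fg_\kappa\rangle=\pi\kappa^2b(\kappa)=O(\kappa),\\
\overline{|U|^2}=\tfrac14\sigma^2+\tfrac18\langle|\nabla g_\kappa|^2\rangle
=\tfrac38\sigma^2+O(\kappa).
\end{gather*}
Let $P=\sum_{|m|\le2}P_m(x)e^{2im\theta}$ be either $Q$ or $|U|^2$. We claim that
\begin{equation}\label{aver}
\frac1{\kappa^2}\int_Ja^2(P-\overline P)ds=\mathcal M+O(\delta^2+e_J),\qquad
\E\mathcal M=0,\quad\E|\mathcal M|^2\le C\delta^2v_J .
\end{equation}
To the terms $(P_m-\langle P_m\rangle)e^{2im\theta}$ we apply \eqref{ito} with
$j=2$. The other terms are bounded multiples of $e^{2im\theta}$ with $m\ne0$.
For these, \eqref{theta} gives
\[
\int_Ja^2e^{2im\theta}ds=\frac1{2im\kappa}\int_Ja^2\,d(e^{2im\theta})
+\frac1{\kappa^2}\int_Ja^3e^{2im\theta}\sin^2\theta\,F(X)ds .
\]
The first term is $O(a(r)^2/\kappa)$. In the second we expand $\sin^2\theta$ and
use \eqref{ito} with $j=3$ and $h=F$. After division by $\kappa^2$, all boundary
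terms are $O(\delta^2)$ and all remaining Lebesgue integrals are $O(e_J)$. The
martingales have bracket at most
$C\int_J(a^4\kappa^{-4}+a^6\kappa^{-8})\le C\delta^2v_J$. This proves
\eqref{aver}.

Now (b) follows from \eqref{dec} and \eqref{aver} with $P=Q$. In (c) we have
$\delta\to0$ and $e_J\le C\delta v_J\to0$, so the last two terms of \eqref{dec}
tend to $0$ in $L^2$. The first has variance $\frac38\sigma^2v_J+o(1)$, by
\eqref{aver} with $P=|U|^2$.
\end{proof}

\subsection{Cutting the interval}

Let $\gamma>0$ be the spectral gap of $L$. If $Y$ depends on $(X_s)_{s\le t}$
and $Y'$ on $(X_s)_{s\ge t+d}$, the Markov property gives
\begin{equation}\label{mix}
|\Cov(Y,Y')|\le e^{-\gamma d}\sd(Y)\sd(Y').
\end{equation}

\begin{lemma}\label{glue}
Let $t_0<\dots<t_K$ and $J_j=[t_{j-1},t_j]$, with $|J_j|\ge1$ for $j<K$.
For any $E$, the variable $D:=\nu_{[t_0,t_K]}(E)-\sum_j\nu_{J_j}(E)$ satisfies
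\[
0\le D\le K,\qquad\Var D\le CK .
\]
Moreover $\Var\sum_{j\in S}\nu_{J_j}\le C\sum_{j\in S}\Var\nu_{J_j}$ for any set
$S$ of indices. The constant depends only on $M$.
\end{lemma}

\begin{proof}
The bounds on $D$ follow from \eqref{cut}. The last statement follows from
\eqref{mix}, as $\operatorname{dist}(J_i,J_j)\ge|i-j|-1$.

Let $\mathcal F_0$ be trivial, and for $j\ge1$ let $\mathcal F_j$ be generated
by $X$ on $[t_0,t_j]$. To bound $\Var D$, it suffices to show that the
increments of the martingale $\E[D|\mathcal F_j]$ are bounded. Take two paths on
$[t_0,t_j]$ which agree on $J_1,\dots,J_{j-1}$. Continue them by Brownian
motions, coupled so as to coincide from time $t_j+\zeta$ on, with
$\E\zeta\le C$. This is possible from any two starting points, because the heat
kernel of $M$ at time $1$ is bounded below.

Let $m\ge j$ be the first index with $t_m\ge t_j+\zeta$, and put $m=K$ if there
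is none. Then $m-j\le\zeta+1$. Let $D_-$ and $D_+$ be the analogues of $D$ for
$[t_0,t_{j-1}]$ and $[t_m,t_K]$. They take the same values on the two paths. On
each path, \eqref{cut} gives
\[
0\le D-D_--D_+\le m-j+2 .
\]
So the two values of $D$ differ by at most $\zeta+3$, and the two values of
$\E[D|\mathcal F_j]$ by at most a constant. Averaging over the second path gives
$|\E[D|\mathcal F_j]-\E[D|\mathcal F_{j-1}]|\le C$.
\end{proof}

\begin{lemma}\label{tail}
Under the assumptions of Proposition \ref{phase},
$\Var\nu_J(\kappa^2)\le C(1+v_J)$. If also $\kappa\le1$, then for every $p\ge3$
\[
\E\nu_J(-\kappa^2)+\Var\nu_J(-\kappa^2)
\le C_p\Bigl\{1+\kappa\int_r^\infty(k/\kappa)^pds\Bigr\}.
\]
\end{lemma}

\begin{proof}
As $a^2/\kappa^2$ is bounded on $J$, we can cut $J$ into at most $1+v_J$ pieces
with $v\le C$, all but the last of length at least $1$. The first bound then
follows from \eqref{count}, Proposition \ref{phase}(a) and Lemma \ref{glue}.

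For the second, cover $J$ by consecutive cells $\Delta=[x,x+1/\kappa]$, starting
at $r$. On a cell put
\[
W(s):=\int_x^sV,\qquad\xi:=\kappa^{-1}\sup_\Delta|W|,\qquad
y_\Delta:=(k(x)/\kappa)^p\le\Gamma^p .
\]
For real $u\in H^1(\Delta)$ we have
$\sup u^2\le\kappa\|u\|^2+2\|u\|\|u'\|$, with norms in $L^2(\Delta)$.
Integration by parts therefore gives
\[
\Bigl|\int_\Delta Vu^2\Bigr|\le\kappa\xi\bigl(\sup u^2+2\|u\|\|u'\|\bigr)
\le3\xi\bigl(\|u'\|^2+\kappa^2\|u\|^2\bigr).
\]
Hence $\Delta$ has no Neumann eigenvalue below $-\kappa^2$ if $\xi\le\frac13$.
In any case the number of such eigenvalues is at most
$\nu_\Delta(-\kappa^2)+2\le C(1+\xi^2)$, by \eqref{phi} with $\rho=\kappa$. So
this number is at most $C_p\xi^{2p/3}$, and by \eqref{W} its $L^2$ norm is at
most $C_py_\Delta$.

Group the cells into consecutive runs with $1\le\sum y_\Delta\le1+\Gamma^p$,
allowing a smaller sum in the last run. The number of runs is at most
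$1+\Gamma^p+\kappa\int_r^\infty(k/\kappa)^p$. By Neumann bracketing, the
Dirichlet count on each run, and hence on its intersection with $J$, has bounded
$L^2$ norm. Now apply Lemma \ref{glue}.
\end{proof}

\subsection{The white noise operator}

Let $\mathsf n_l(\epsilon)$ be the number of zeros in $(0,l)$ of the solution of
$-u''+\beta'u=\epsilon u$ with $u(0)=0$. We use the following classical facts
\cite{FL,Hal,FN}. The zeros form a renewal process. Its waiting time $\tau$ is
the passage time from $+\infty$ to $-\infty$ of the diffusion
$dz=-(\epsilon+z^2)ds+d\beta$, and
\begin{equation}\label{airy}
\E\tau=\frac1{\cN(\epsilon)}
=\sqrt{2\pi}\int_0^\infty e^{-2\epsilon u-u^3/6}\frac{du}{\sqrt u}
=2^{1/3}\pi^2(\Ai^2+\Bi^2)(-2^{2/3}\epsilon).
\end{equation}
Higher moments of $\tau$ have also been studied, e.g.\ in \cite{T}. We derive
what we need.

\begin{lemma}\label{white}
{\rm(a)} $\cN$ and $\cV$ are positive and continuous, and
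$\cV(\epsilon)\le\cN(\epsilon)\le Ce^{2\epsilon}$ for $\epsilon\le0$. We have
$\cN(\epsilon)>\sqrt\epsilon/\pi$ for $\epsilon\ge0$, and as $\epsilon\to+\infty$
\[
\cN(\epsilon)=\frac{\sqrt\epsilon}\pi+O(\epsilon^{-5/2}),\qquad
\cV(\epsilon)\sim\frac3{8\pi^2\epsilon}.
\]
{\rm(b)} For all $l\ge0$ and $\epsilon\in\R$, with an absolute constant $C$,
\[
|\E\mathsf n_l(\epsilon)-l\cN(\epsilon)|\le1,\qquad
\bigl|\sd(\mathsf n_l(\epsilon))-\sqrt{l\cV(\epsilon)}\bigr|\le C .
\]
\end{lemma}

\begin{proof}
With $\Phi(z):=2\epsilon z+\frac23z^3$, the diffusion has scale density $e^\Phi$
and speed density $2e^{-\Phi}$, and
$\psi_\epsilon(z)=2e^{\Phi(z)}\int_z^\infty e^{-\Phi}$. So the mean passage time
from $z$ to $-\infty$ is $\int_{-\infty}^z\psi_\epsilon$. The mean occupation
density of the passage from $+\infty$ is
$2e^{-\Phi(z)}\int_{-\infty}^ze^\Phi=\psi_\epsilon(-z)$. It\^o's formula gives
$\tau-\E\tau=\int_0^\tau\psi_\epsilon(z_s)d\beta_s$, and therefore
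\[
\cV(\epsilon)=\Var\tau/(\E\tau)^3 .
\]

(a) The function $\psi_\epsilon$ is positive, bounded, integrable and monotone
in $\epsilon$, which gives positivity and continuity. The mean remaining passage
time never exceeds $\E\tau$, so $\E\tau^2\le2(\E\tau)^2$, that is, $\cV\le\cN$.
The statements on $\cN$ follow from the integral in \eqref{airy}: restrict it to
$[1,2]$ for $\epsilon\le0$, and use $1-u^3/6\le e^{-u^3/6}<1$ for $\epsilon>0$.

As $\epsilon\to+\infty$, the functions $\epsilon\psi_\epsilon(\sqrt\epsilon\,y)$
are bounded by $1$ and converge pointwise to $(1+y^2)^{-1}$. Their integrals
$\sqrt\epsilon/\cN(\epsilon)$ tend to $\pi$, so they converge in $L^1$ as well.
Thus $\epsilon^{5/2}\Var\tau\to\int(1+y^2)^{-3}dy=3\pi/8$, which gives the
asymptotics of $\cV$.

(b) Write $\mathsf n_{Kl}$ as a sum of $K$ independent copies of $\mathsf n_l$
and a remainder $D$. The proof of Lemma \ref{glue} applies with $\zeta=0$ and no
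condition on the lengths, so $0\le D\le K$ and $\Var D\le CK$. By renewal
theory, $\E\mathsf n_{Kl}/K\to l\cN$ and $\Var\mathsf n_{Kl}/K\to l\cV$. Let
$K\to\infty$ and use the triangle inequality for $\sd$.
\end{proof}

\subsection{A central limit theorem from blocks}

In the next statement all objects depend on an index which tends to infinity and
is not displayed.

\begin{proposition}\label{clt}
Let $J_*=[T,T']$ with $T\to\infty$, and let $E\in\R$. Let $\mu,w$ be continuous
functions on $J_*$ with $0<w\le Ck$ and $B:=\int_{J_*}w\to\infty$. Suppose there
is a constant $C_0$ such that, for every sequence of intervals $J\subset J_*$
with $\int_Jw$ bounded,
\begin{equation}\label{hyp}
\begin{gathered}
\limsup\Bigl\{\Bigl|\E\nu_J(E)-\int_J\mu\Bigr|
+\Bigl|\sd(\nu_J(E))-\Bigl(\int_Jw\Bigr)^{1/2}\Bigr|\Bigr\}<C_0,\\
\limsup\|\nu_J(E)-\E\nu_J(E)\|_4<\infty .
\end{gathered}
\end{equation}
Then $\nu_{J_*}(E)$ has Gaussian asymptotics $(\int_{J_*}\mu,B)$.
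\end{proposition}

\begin{proof}
Fix a large $\Lambda$; the constants $C$ below do not depend on it. Since the
sequence $J$ is arbitrary, \eqref{hyp} holds uniformly over all $J\subset J_*$
with $\int_Jw\le\Lambda$.

Divide $J_*$ from left to right, alternately into blocks with $\int w=\Lambda$
and gaps $[x,x+k(x)^{-1/2}]$, truncating the last piece. On a gap,
$\int w\le Ck(T)^{1/2}\to0$. So the number $K$ of complete blocks satisfies
$K\sim B/\Lambda$, and there are at most $K+1$ other pieces. Eventually all
pieces but the last have length at least $1$. The count on a gap has variance at
most $C$, and that on the last piece at most $C\Lambda$. Let $S$ be the sum of
the counts $Y_1,\dots,Y_K$ on the complete blocks. Lemma \ref{glue} gives,
eventually,
\begin{equation}\label{err}
\Bigl|\E\nu_{J_*}-\int_{J_*}\mu\Bigr|\le CB/\Lambda,\qquad
\Var(\nu_{J_*}-S)\le CB/\Lambda .
\end{equation}
The $i$-th and $j$-th blocks are at distance at least $|i-j|k(T)^{-1/2}$. By
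\eqref{mix} and \eqref{hyp},
\[
\Var S=(1+o(1))\sum_j\Var Y_j=B\bigl(1+O(\Lambda^{-1/2})+o(1)\bigr).
\]
Applying \eqref{mix} at each gap, we see that the characteristic function of $S$
differs from the product of those of the $Y_j$ by at most
\[
\sum_{i\in\mathbf N,\ i\ge T-1}\exp\bigl(-\gamma k(i)^{-1/2}\bigr)\to0 .
\]
The $Y_j$ have variances bounded below and bounded fourth central moments, so
Lyapunov's theorem gives $(S-\E S)/\sd(S)\stackrel d\to G$. By \eqref{err}, this
variable is within $C\Lambda^{-1/2}+o(1)$ of
$(\nu_{J_*}-\E\nu_{J_*})/\sqrt B$ in $L^2$. Let $\Lambda\to\infty$.
\end{proof}

\section{Proof for supercritical case}

Let $W(t):=-\int_t^\infty V$. By \eqref{W}, $\|W(t)\|_2\le C(1+t)^{1/2-\alpha}$.
As $\alpha>\frac32$, the variable
\[
\Xi:=\int_0^\infty\bigl(|W(t)|+tW(t)^2\bigr)dt
\]
has finite expectation. For real $u\in H^1_0(0,T)$ we have
$\int Vu^2=-2\int Wuu'$, so
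\[
\int\bigl(u'^2+(V-E)u^2\bigr)\ge\frac12\int\bigl(u'^2-(4W^2+2E_+)u^2\bigr).
\]
Bargmann's bound \cite{B} says that the Dirichlet operator $-d^2/dt^2-q$ with
$q\ge0$ has at most $\int tq(t)dt$ negative eigenvalues. Hence
$\nu_T(E)\le4\Xi+E_+T^2$. This proves the assertion for $E_+n^2\le1$.

If $E=\kappa^2$ and $n>1/\kappa$, use this bound with $T=1/\kappa$. On
$[1/\kappa,n]$ use \eqref{phi} with $\rho=\kappa$, which gives
$|\phi'-\kappa|\le|W|+tW^2$. By \eqref{cut},
$|\nu_n(\kappa^2)-n\kappa/\pi|\le C(1+\Xi)$. \qed

\section{Proof for critical case}

Put $n_*:=e^\ell$. We apply Proposition \ref{clt} with
\[
J_*=[\ell^{1/4},\,n_*/\ell],\qquad\mu=k\,\cN(\epsilon_*),\qquad
w=k\,\cV(\epsilon_*).
\]
Since $k(t)\sim\sigma^{2/3}/t$, we have $\int_{J_*}k\sim\sigma^{2/3}\ell$.

To check \eqref{hyp}, let $J=[r,re^l]\subset J_*$ with $\int_Jw$ bounded.
Passing to a subsequence, assume $l\to l_0<\infty$. The substitution $t=re^s$,
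$u(t)=t^{1/2}f(s)$ preserves zeros. It turns the eigenvalue equation into
$-f''+W'f=-\frac14f$, where
\[
W(s)=\sigma\int_1^{e^s}y\,r^{3/2}a(ry)\,dZ_r(y-1)-\tfrac12Er^2e^{2s}.
\]
Here $|E|r^2\le\ell^{-2}\to0$, and the monotone functions $r^{3/2}a(ry)$
converge to $y^{-3/2}$ uniformly on compact subsets of $[1,\infty)$. Integration
by parts and \eqref{fclt} show that $W$ converges in law to
$\sigma\int_1^{e^s}y^{-1/2}d\beta_{y-1}$, with bounded moments of the supremum.
The limit has the law of $\sigma\beta_s$.

Consider \eqref{phi} for the transformed equation, with $\rho=1$. Its terminal
value is continuous in $(W,l)$ and bounded by $C(1+\sup W^2)$. So it converges,
in law and with all moments, to the terminal value for the potential
$\sigma\beta'$ at energy $-\frac14$ on $[0,l_0]$. By Brownian scaling, the
number of zeros in the limit problem has the law of
$\mathsf n_{\sigma^{2/3}l_0}(\epsilon_*)$. Moreover
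$\int_Jk\to\sigma^{2/3}l_0$. Numbers of zeros differ from $\phi/\pi$ by at most
$1$, so Lemma \ref{white}(b) gives \eqref{hyp} with an absolute constant $C_0$.

Three intervals remain.
\begin{itemize}
\item On $[0,\ell^{1/4}]$ the count is $O(\ell^{1/4})$, because $V$ is bounded.
\item The interval $[n_*/\ell,n_*]$ is covered by $O(\log\ell)$ intervals
$[r,2r]$ with $|E|r^2\le1$. On each of them the count is bounded in $L^2$, by
\eqref{phi} with $\rho=1/r$ and \eqref{W}.
\item If $n>n_*$, then $n_*=1/\kappa$ with $\kappa=|E|^{1/2}$. On $J=[n_*,n]$
the quantities $k/\kappa$, $v_J$ and $\kappa\int_{n_*}^\infty(k/\kappa)^3$ are
bounded. So $\nu_J(E)-|J|\sqrt{E_+}/\pi$ is bounded in $L^2$, by Proposition
\ref{phase}(a) or Lemma \ref{tail}.
\end{itemize}
Finally $n_*\sqrt{E_+}\le1$. Thus
$\|\nu_n(E)-n\sqrt{E_+}/\pi-\nu_{J_*}(E)\|_2=o(\sqrt\ell)$, and Theorem
\ref{crit} follows. \qed

\section{Proof for subcritical case}

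Put $\mu:=k\,\cN(E/k^2)$ and $w:=k\,\cV(E/k^2)$. By Lemma \ref{white}(a),
\begin{equation}\label{muw}
\mu\le C(k+\sqrt{E_+}),\qquad w\le Ck .
\end{equation}
Since $w(t)\to k(t)\cV(0)$ for each $t$ and $\int_0^\infty k=\infty$, Fatou's
lemma gives $B\to\infty$.

\medskip\noindent
(1) \emph{Suppose first that $E/k(n)^2$ is bounded below.}
Let $T:=B^{1/4}$. As $B\le Cn$, we have $T<n$ eventually. The interval $[0,T]$
contributes $O(T)$ to $\nu_n$, $A$ and $B$. So it suffices to verify \eqref{hyp}
on $J_*=[T,n]$. Let $J=[r,t]\subset J_*$ with $\int_Jw$ bounded. Passing to a
subsequence, assume that $E/k(r)^2\to\epsilon\in\R\cup\{+\infty\}$.

\emph{The case $\epsilon<\infty$.} Put $\lambda:=1/k(r)$. Because
$\alpha<\frac32$, we have $\lambda=o(r)$. Hence $a(r+\lambda s)/a(r)\to1$ and
$\lambda w(r+\lambda s)\to\cV(\epsilon)>0$, uniformly for bounded $s\ge0$. It
follows that $|J|/\lambda$ is bounded, and we may assume that it converges to
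some $l$. Then
\[
\int_J\mu\to l\cN(\epsilon),\qquad\int_Jw\to l\cV(\epsilon).
\]
The function $f(s)=u(r+\lambda s)$ solves $-f''+W'f=\lambda^2Ef$, where
\[
W(s)=\lambda\int_r^{r+\lambda s}V
=\int_0^s\frac{a(r+\lambda y)}{a(r)}\,dZ_\lambda(y).
\]
By integration by parts and \eqref{fclt}, $W$ converges in law to $\beta$, with
bounded moments of the supremum. As in Section 4, \eqref{phi} and Lemma
\ref{white}(b) give \eqref{hyp} with an absolute constant.

\emph{The case $\epsilon=+\infty$.} Now $E=\kappa^2$ with $\kappa\to0$, and
$k/\kappa\to0$ uniformly on $J$. By Lemma \ref{white}(a) and $k^3=\sigma^2a^2$,
\[
\int_Jw=(1+o(1))\frac{3\sigma^2}{8\pi^2}v_J,\qquad
\int_J\mu=\frac{\kappa|J|}\pi+o(v_J).
\]
In particular $v_J$ is bounded. Then \eqref{count} and Proposition
\ref{phase}(a),(c) give \eqref{hyp}, again with an absolute constant.

\medskip\noindent
(2) \emph{The general case.}
Step (1) covers $E\ge0$, so by passing to subsequences we may assume
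$E=-\kappa^2<0$. Fix $R\ge1$. Step (1) applies with $n$ replaced by
$\min(n,Rt_\kappa)$. When $n>Rt_\kappa$, integration over $[t_\kappa/2,t_\kappa]$
shows that $B\ge c\kappa t_\kappa$, with $c$ independent of $R$.

Choose $p\ge\max(3,3/\alpha)$. On $[Rt_\kappa,n]$, Lemma \ref{white}(a) gives
$w\le\mu\le C\kappa(k/\kappa)^p$. By \eqref{scale},
\[
\kappa\int_{Rt_\kappa}^\infty(k/\kappa)^p\le C\kappa t_\kappa/R\le CB/R .
\]
Together with Lemma \ref{tail}, this shows that $[Rt_\kappa,n]$ contributes at
most $C(1+B/R)$ to $A$ and $B$, and that its count has mean and variance at most
$C(1+B/R)$. Use \eqref{cut} and let $R\to\infty$. This proves Theorem \ref{sub}.
\qed

\medskip
We record a consequence. Let $c_+(R)>0$ be the integral defining $c_+$, taken
over $(0,R)$. If $\alpha<\frac32$, $\kappa\to0$ and $T/t_\kappa\to R\in(0,\infty)$,
then Theorem \ref{sub}, \eqref{scale}, \eqref{muw} and dominated convergence give
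\begin{equation}\label{head}
\E\nu_T(\kappa^2)=\frac{\kappa T}\pi+(c_+(R)+o(1))\kappa t_\kappa,\qquad
\Var\nu_T(\kappa^2)=O(\kappa t_\kappa).
\end{equation}

\section{Proof for the range of validity}

We write $\kappa=\kappa_1$, so that $N_n=\nu_n(\kappa_2^2)-\nu_n(\kappa^2)+O(1)$.

\medskip\noindent
(i) Proposition \ref{phase}(b) and Lemma \ref{tail}, with $\Gamma$ depending on
$\kappa_2$, give
\begin{equation}\label{fixed}
\begin{gathered}
\E\nu_n(\kappa_2^2)=\frac{n\kappa_2}\pi+b(\kappa_2)I_n
+O\Bigl(1+\int_0^na^3\Bigr),\\
\Var\nu_n(\kappa_2^2)\le C(1+I_n).
\end{gathered}
\end{equation}
So it suffices to show that $I_n=o(B)$. This is clear for $\alpha=\frac32$. For
$\alpha<\frac32$, Lemma \ref{white}(a) gives
$w\ge c\,a^2\min(k^{-2},\kappa^{-2})$. Hence for each $\eta>0$ we eventually
have $I_n\le C_\eta+\eta B$.

\medskip\noindent
(ii) As $\kappa\to0$ we have
$s_n^2\sim\frac{3\sigma^2}{8\pi^2}\kappa^{-2}I_n$. We claim that, for
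$\alpha\le\frac12$,
\begin{equation}\label{comp}
B\le Cs_n^2,\qquad B\sim s_n^2\ \text{ if }I_{t_\kappa}=o(I_n),\qquad
B=o(s_n^2)\ \text{ if }n=o(t_\kappa).
\end{equation}
The ratio of $w$ to $3\sigma^2a^2/(8\pi^2\kappa^2)$ is bounded, and is uniformly
close to $1$ on $[Rt_\kappa,\infty)$ when $R$ is large. Since
$I_{Rt_\kappa}\le RI_{t_\kappa}$, the first two assertions follow. For the
third, use $B\le Cnk(n)$, $s_n^2\ge cnk(n)^3/\kappa^2$ and
$k(n)/\kappa\to\infty$. For $\alpha<\frac12$, the condition
$I_{t_\kappa}=o(I_n)$ is equivalent to $t_\kappa=o(n)$. So (ii) follows from (i).

\medskip\noindent
(iii) By passing to subsequences, we may assume that $\kappa/\kappa_n^*\to x$
and $n/t_\kappa\to R$, with $x,R\in[0,\infty]$. We first show that
\begin{equation}\label{shift}
\E N_n-m_n=-(c_+(R)+o(1))\kappa t_\kappa\qquad\text{if }R>0 .
\end{equation}
Since $\alpha>\frac13$, the error in the mean in \eqref{fixed} is $O(1)$. Since
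$\alpha\le\frac12$, for $T=O(t_\kappa)$ we have
\begin{equation}\label{bsmall}
|b(\kappa)|I_T=O\bigl(\kappa^{-1}t_\kappa^{1-2\alpha}\log t_\kappa\bigr)
=O\bigl(\kappa^2t_\kappa\log t_\kappa\bigr)=o(\kappa t_\kappa).
\end{equation}
For finite $R$, \eqref{shift} thus follows from \eqref{head}.

For $R=\infty$, cut $[0,n]$ at $T=R't_\kappa$ with $R'\ge1$ fixed. Use
\eqref{head} on $[0,T]$. On $J=[T,n]$, Proposition \ref{phase}(b) gives
\[
\E\nu_J(\kappa^2)=\frac{\kappa|J|}\pi+b(\kappa)(I_n-I_T)+O(1+e_J).
\]
By \eqref{scale}, $a(t_\kappa y)\le C\kappa^{3/2}y^{-\alpha}$, so
\[
e_J\le C\kappa t_\kappa\int_{R'}^\infty
\bigl(\kappa^{1/2}y^{-3\alpha}+y^{-4\alpha}\bigr)dy .
\]
Using \eqref{bsmall} and letting $R'\to\infty$, we obtain \eqref{shift}.

Next, the definition of $\kappa_n^*$ gives
\begin{equation}\label{ratio}
\frac{\kappa t_\kappa}{s_n}\sim
\pi\sqrt{8/3}\;\sigma^{1/\alpha-1}(\kappa/\kappa_n^*)^{2-3/(2\alpha)},
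\end{equation}
and the last exponent is negative. There are three possibilities.
\begin{itemize}
\item Let $x\in(0,\infty]$. Then $t_\kappa=O(I_n^{3/(6-8\alpha)})$. This is
$o(n)$ if $\alpha<\frac12$, and $O((\log n)^{3/2})$ if $\alpha=\frac12$. In both
cases $R=\infty$ and $I_{t_\kappa}=o(I_n)$. Now (i), \eqref{comp}, \eqref{shift}
and \eqref{ratio} give the stated limit. It has the law of $G$ exactly when
$x=\infty$.
\item Let $x=0$ and $R>0$. Then $(N_n-m_n)/s_n$ has bounded variance, and its
mean tends to $-\infty$.
\item Let $R=0$. Then the variance of $(N_n-m_n)/s_n$ tends to $0$.
\end{itemize}
In the last two cases \eqref{nakano} fails. Theorem \ref{range} is proved. \qed

\section{Proof for Levinson's theorem}

Let $\frac12<\alpha<\frac32$. Fix $R\ge1$ and $\eta\in(0,1)$. In this section we
put
\[
\kappa_j:=(1+\eta)^{-j},\quad\mathcal K_j:=[\kappa_j,\kappa_{j-1}],\quad
T_j:=Rt_{\kappa_j},\quad S_j:=\kappa_jt_{\kappa_j}.
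\]
Both $T_j$ and $S_j$ grow geometrically.

\medskip\noindent
(1) \emph{The phase up to $T_j$.}
For $\kappa\in\mathcal K_j$, the count $\nu_{T_j}(\kappa^2)$ lies between its
values at the two endpoints. By \eqref{head}, Chebyshev's inequality and the
Borel--Cantelli lemma, these values almost surely differ from their means by
$o(S_j)$. Hence, by \eqref{count} and \eqref{head}, almost surely
\begin{equation}\label{step1}
\limsup_{j\to\infty}\ \sup_{\kappa\in\mathcal K_j}
\Bigl|\frac{\tth_{T_j}(\kappa)}{\pi S_j}-c_+(R)\Bigr|\le\omega_R(\eta),
\end{equation}
where $\omega_R(\eta)$ is non-random and tends to $0$ as $\eta\to0$.

\medskip\noindent
(2) \emph{The phase beyond $T_j$.}
For fixed $\rho$, the angle of $(u,u'/\rho)$ is non-decreasing in the energy, by
Sturm's comparison theorem. For fixed energy, its derivative in $\log\rho$ is at
most $\frac12$ in absolute value. So
$\theta_t(\kappa)\le\theta_t(\kappa')+\log(\kappa'/\kappa)$ for
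$\kappa\le\kappa'$, and therefore
\begin{equation}\label{mono}
\tth_t(\kappa)\le\tth_t(\kappa')+2t(\kappa'-\kappa)\qquad
(\kappa\le\kappa',\ t\ge1/\kappa).
\end{equation}
Take $j$ so large that $T:=T_j\ge1/\kappa_j$. Put $u_i:=2^iT$ and
\[
v:=\kappa_j^{-2}T^{1-2\alpha}=\sigma^{-2}R^{1-2\alpha}S_j,\qquad
v_i:=2^{-(2\alpha-1)i}v .
\]
Let $\mathcal G_i$ be the grid which divides $\mathcal K_j$ into
$4^i\lceil T\rceil$ equal parts. These grids are nested. We apply Proposition
\ref{phase}(a), the exponential martingale inequality and a union bound. Outside
an event of probability at most $C/T$, they give for all $i\ge0$
\[
d_i:=\max_{\kappa\in\mathcal G_{i+1}}|\tth_{[u_i,u_{i+1}]}(\kappa)|
\le C\Bigl\{2^{-\alpha i}+v_i+\sqrt{v_i(i+\log T)}\Bigr\},
\]
with $C$ independent of $R$ and $\eta$. By the Borel--Cantelli lemma, almost
surely this holds for all large $j$.

Given $\kappa\in\mathcal K_j$, let $\kappa^{(i)}$ be the smallest point of
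$\mathcal G_i$ which is at least $\kappa$. Then
$\kappa\le\kappa^{(i+1)}\le\kappa^{(i)}\le\kappa+4^{-i}/T$. For
$x_i:=\tth_{u_i}(\kappa^{(i)})$, \eqref{mono} gives
\[
x_{i+1}\le x_i+2^{1-i}+d_i,\qquad\tth_{u_i}(\kappa)\le x_i+2^{1-i}.
\]
Summing over $i$, we obtain
\[
\tth_\infty(\kappa)\le\sup_{\mathcal K_j}\tth_T+C\bigl(1+v+\sqrt{v\log T}\bigr).
\]
Grid points below $\kappa$ give the corresponding lower bound, with
$\inf_{\mathcal K_j}\tth_T$. The error is at most $(CR^{1-2\alpha}+o(1))S_j$. We
combine this with \eqref{step1}, and let $\eta\to0$ and then $R\to\infty$ along
sequences. It follows that $\tth_\infty(\kappa)\sim\pi c_+\kappa t_\kappa$
almost surely, which is the first assertion.

\medskip\noindent
(3) \emph{The negative eigenvalues.}
By oscillation theory, $\nu_n(-\kappa^2)$ increases to $\nu_\infty(-\kappa^2)$
as $n\to\infty$. By Lemma \ref{tail}, it also converges in $L^2$. Choose
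$n=n(\kappa)$ such that $n/t_\kappa\to\infty$ and the $L^2$ distance is at most
$1$. Theorem \ref{sub}, \eqref{scale} and dominated convergence show that
$\nu_\infty(-\kappa^2)$ has variance $O(\kappa t_\kappa)$ and mean
$(c_-+o(1))\kappa t_\kappa$, where
\[
c_-:=\int_0^\infty y^{-2\alpha/3}\cN(-y^{4\alpha/3})\,dy .
\]
As in (1), the Borel--Cantelli lemma along $\kappa_j$ and monotonicity in
$\kappa$ give $\nu_\infty(-\kappa^2)\sim c_-\kappa t_\kappa$ almost surely.

\medskip\noindent
(4) \emph{The ratio $c_+/c_-$.}
Let $q:=\frac3{4\alpha}-\frac12\in(0,1)$ and $h:=1/(\pi(\Ai^2+\Bi^2))$. By
\eqref{airy} and the substitution $x=2^{2/3}y^{4\alpha/3}$,
\[
c_-=c\int_0^\infty x^{q-1}h(x)dx,\qquad
c_+=c\int_0^\infty x^{q-1}\bigl(h(-x)-\sqrt x\bigr)dx,
\]
with the same constant $c>0$.

We use standard properties of Airy functions \cite[Chapter 9]{DLMF}. The function
\[
f(z):=-\Ai'(z)/\Ai(z)-\sqrt z
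\]
is analytic in $|\arg z|<\pi$, real on $(0,\infty)$, bounded near $0$, and
$O(1/|z|)$ at infinity in $|\arg z|\le2\pi/3$. For real $x$,
\[
\Ai(e^{2\pi i/3}x)=\tfrac12e^{\pi i/3}\bigl(\Ai(x)-i\Bi(x)\bigr),\qquad
\Ai\Bi'-\Ai'\Bi=1/\pi .
\]
Hence $\im\frac d{dx}\log\Ai(e^{2\pi i/3}x)=-h(x)$. Replacing $x$ by $-x$ and
conjugating gives $\im\frac d{dx}\log\Ai(e^{\pi i/3}x)=-h(-x)$. Thus, for $x>0$,
\[
\im\bigl[e^{2\pi i/3}f(e^{2\pi i/3}x)\bigr]=h(x),\qquad
\im\bigl[e^{\pi i/3}f(e^{\pi i/3}x)\bigr]=h(-x)-\sqrt x .
\]
As $0<q<1$, we may rotate the contour: for $0\le\varphi\le2\pi/3$,
\[
\int_0^\infty x^{q-1}e^{i\varphi}f(e^{i\varphi}x)dx
=e^{i(1-q)\varphi}\int_0^\infty x^{q-1}f(x)dx .
\]
The last integral is real, and it is not zero because $c_->0$. Taking imaginary
parts at $\varphi=\pi/3$ and $\varphi=2\pi/3$, we find
\[
\frac{c_+}{c_-}=\frac{\sin\frac{\pi(1-q)}3}{\sin\frac{2\pi(1-q)}3}
=\frac1{2\cos\bigl(\frac\pi2-\frac\pi{4\alpha}\bigr)}
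=\frac1{2\sin\frac\pi{4\alpha}} .
\]
Theorem \ref{lev} is proved. \qed

\begin{thebibliography}{99}
\bibitem{B} V. Bargmann, On the number of bound states in a central field of
force, Proc. Nat. Acad. Sci. USA {\bf 38} (1952), 961--966.
\bibitem{BGW} J. Breuer, Y. Grinshpon and M. White, Spectral fluctuations for
Schr\"odinger operators with a random decaying potential, arXiv:1912.05254.
\bibitem{DG} B. Derrida and E. Gardner, Lyapounov exponent of the one
dimensional Anderson model: weak disorder expansions, J. Physique {\bf 45}
(1984), 1283--1295.
\bibitem{FL} H. L. Frisch and S. P. Lloyd, Electron levels in a one-dimensional
random lattice, Phys. Rev. {\bf 120} (1960), 1175--1189.
\bibitem{FN} M. Fukushima and S. Nakao, On spectra of the Schr\"odinger operator
with a white Gaussian noise potential, Z. Wahrsch. Verw. Gebiete {\bf 37}
(1977), 267--274.
\bibitem{Hal} B. I. Halperin, Green's functions for a particle in a
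one-dimensional random potential, Phys. Rev. {\bf 139} (1965), A104--A117.
\bibitem{Han} Y. Han, Universal edge scaling limit of discrete 1d random
Schr\"odinger operator with vanishing potentials, arXiv:2306.17001.
\bibitem{KN1} S. Kotani and F. Nakano, Level statistics of one-dimensional
Schr\"odinger operators with random decaying potential, arXiv:1210.4224.
\bibitem{KN2} S. Kotani and F. Nakano, Poisson statistics for 1d Schr\"odinger
operators with random decaying potentials, arXiv:1605.02416.
\bibitem{KU} S. Kotani and N. Ushiroya, One-dimensional Schr\"odinger operators
with random decaying potentials, Comm. Math. Phys. {\bf 115} (1988), 247--266.
\bibitem{MMMN} T. Mashiko, Y. Marui, N. Maruyama and F. Nakano, Eigenvalue
fluctuations of 1-dimensional random Schr\"odinger operators, arXiv:2209.04608.
\bibitem{N} F. Nakano, Fluctuation of density of states for 1d Schr\"odinger
operators, arXiv:1605.06030.
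\bibitem{DLMF} F. W. J. Olver et al. (eds.), NIST Handbook of Mathematical
Functions, Cambridge University Press, 2010.
\bibitem{SV} O. Safronov and B. Vainberg, Eigenvalue estimates for random
Schr\"odinger operators, mp\_arc 07-116.
\bibitem{T} C. Texier, Individual energy level distributions for one-dimensional
diagonal and off-diagonal disorder, J. Phys. A {\bf 33} (2000), 6095--6128.
\end{thebibliography}
\end{document}
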